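# The Price of Symmetry in Score Matching and Pseudo-Likelihood Estimation of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching (the D-trace loss), CONCORD and Gaussian pseudo-likelihood estimate a sparse precision matrix by minimizing a sum of $\ell_1$-penalized column losses over symmetric matrices. Without the symmetry constraint, these programs learn every well-conditioned, bounded-degree model on $p$ variables from $O(\log p)$ samples. With the constraint, such guarantees were known only under incoherence conditions. We show that they fail in general. At the standard penalty level, all three estimators can have constant spectral error with $p^{1-\epsilon}$ samples, on bounded-degree models arbitrarily close to the identity. Recovering the graph by thresholding can take $p^{1-\epsilon}$ times more samples than necessary. We also bound the error in terms of the volume growth of the graph. This gives the unconstrained rate on lattices without incoherence, and shows that the worst-case inflation of the error at degree $d$ is $p^{1/2-\Theta(1/\log d)}$ for large samples.

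## I. Introduction

Networks of conditional dependence are estimated from data in genomics, neuroimaging and finance, often with far more variables than observations. For Gaussian data, the network is the support of the precision matrix. A useful estimator should therefore need a number of samples that grows only logarithmically with the number of variables $p$.

One family of methods fits each column of the precision matrix separately [1]–[5]. On graphs of bounded degree, $O(\log p)$ samples then suffice for accurate estimation under eigenvalue conditions alone [2]–[4]. Each edge is estimated twice, and the two values are reconciled afterwards.

A second family ties the two values together and solves one program over symmetric matrices. It includes joint pseudo-likelihood [6]–[8], CONCORD [9], and regularized score matching [10]–[12], whose Gaussian form is the D-trace estimator. The constraint is satisfied by the truth and halves the number of parameters, and it continues to motivate new methods [13].

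However, the high-dimensional analyses of these estimators [7], [9], [11], [12] assume an incoherence, or irrepresentability, condition on the Hessian. A similar gap was noted in [16] for penalized likelihood, whose standard analyses need either incoherence [14] or more samples than edges [15]. Small examples show that false edges can be selected without incoherence [17], but in a fixed dimension their weights vanish with the penalty. To our knowledge, it has remained open whether symmetric score matching and pseudo-likelihood are as accurate as their columnwise versions when incoherence fails.

We answer this question negatively. We construct networks in which the shrinkage bias activates false edges, whose own bias activates a larger block of false edges, and so on through $\Theta(\log p)$ levels. The same objectives succeed without the symmetry constraint, so the constraint causes the failure. We then show that such amplification requires exponential volume growth, and we bound it from above on every graph.

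## II. Problem Definition

Let $X_1,\dots,X_n$ be independent samples from $\mathcal N(0,\Sigma^*)$ in $\mathbb R^p$. Put $S=\frac1n\sum_i X_iX_i^T$ and $\Theta^*=(\Sigma^*)^{-1}$. The edges of the model are the nonzero off-diagonal entries of $\Theta^*$. Let $\mathcal C(p,d,\Lambda)$ be the class of precision matrices with unit diagonal, degree at most $d$, and eigenvalues in $[1/\Lambda,\Lambda]$. The unit diagonal ensures that all three losses below target $\Theta^*$.

We write $A_j$ for the $j$-th column of $A$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, the largest absolute entry is $|A|_\infty$, and $\|A\|_1=\max_j\|A_j\|_1$. The matrices $A_T$ and $\operatorname{Diag}A$ keep the entries in a set $T$ and on the diagonal, respectively. Finally, $\operatorname{sym}A=(A+A^T)/2$.

The three column losses are listed below, with a constant $\nu$ that will describe their Hessians. All are convex, and the last two require $\theta_j>0$.

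| Method | $\ell_j(\theta)$ | $\nu$ |
|---|---|---|
| Score matching | $\frac12\theta^TS\theta-\theta_j$ | $0$ |
| CONCORD | $\frac12\theta^TS\theta-\log\theta_j$ | $1$ |
| Pseudo-likelihood | $\theta^TS\theta/(2\theta_j)-\frac12\log\theta_j$ | $-\frac12$ |

The *symmetric estimator* is

$$\hat\Theta\in\operatorname*{argmin}_{\Theta=\Theta^T}\ \sum_{j=1}^p\ell_j(\Theta_j)+\lambda\sum_{i\ne j}|\Theta_{ij}|. \tag{1}$$

The *columnwise estimator* $\tilde\Theta$ minimizes the same objective without the constraint. It then replaces the entries $(i,j)$ and $(j,i)$ by the one of smaller magnitude, as in [3].

We consider the standard range in which the penalty dominates the noise,

$$\lambda\ge\lambda_n:=C_0\sqrt{(\log p)/n},$$

where $C_0$ is a sufficiently large constant depending only on $\Lambda$. Our objective is to compare the worst-case errors of $\hat\Theta$ and $\tilde\Theta$ in this range. The constants $c,C>0$ may change between occurrences. They depend only on $d$, $\Lambda$ and the parameter $\rho$ of Section IV.

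## III. Background

Let $G(\Theta)$ have columns $\nabla\ell_j(\Theta_j)$. A symmetric $\Theta$ solves (1) if and only if

$$\operatorname{sym}G(\Theta)=-\lambda Z \tag{2}$$

for some $Z$ with zero diagonal, $|Z|_\infty\le1$, and $Z_{ij}=\operatorname{sign}\Theta_{ij}$ on the nonzero off-diagonal entries.

Put $N=G(\Theta^*)$ and $\eta=|S-\Sigma^*|_\infty$, and define the remainder $E$ by

$$G(\Theta^*+\Delta)=N+\Sigma^*\Delta+\nu\operatorname{Diag}\Delta+E(\Delta). \tag{3}$$

**Lemma 1.** *Let $\Theta^*\in\mathcal C(p,d,\Lambda)$. Then $N$ is the image of $S-\Sigma^*$ under a fixed linear map of norm at most $2\Lambda^2$ with respect to $\|\cdot\|_F$. If $\|\Delta\|_1\le1/2$, then*

$$|E(\Delta)|_\infty\le C\big(\eta\|\Delta\|_1+\max_j\|\Delta_j\|_2^2\big).$$

*For score matching and CONCORD, $|E(\Delta)|_\infty\le\eta\|\Delta\|_1+2|\Delta|_\infty^2$ whenever $|\Delta|_\infty\le1/2$.*

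We use the following consequence of the Hanson–Wright inequality.

**Lemma 2 ([18]).** *There is an absolute constant $C'$ such that, for $n\ge\log p$ and any fixed matrix $A$, with probability at least $1-p^{-5}$,*

$$|\langle A,S-\Sigma^*\rangle|\le C'\|\Sigma^*\|_2\|A\|_F\sqrt{(\log p)/n}.$$

The next result is our benchmark. Bounds of this type are known [2]–[4], and we include a proof for these particular losses. All proofs are in the Appendix.

**Proposition 1.** *If $\Theta^*\in\mathcal C(p,d,\Lambda)$ and $\lambda_n\le\lambda\le c$, then $\|\tilde\Theta-\Theta^*\|_1\le C\lambda$ with probability at least $1-1/p$.*

Thus, with $\lambda=\lambda_n$, the columnwise estimator is consistent in spectral norm when $n/\log p\to\infty$. If every edge has magnitude at least $\theta_{\min}$, thresholding it recovers the graph from $C\theta_{\min}^{-2}\log p$ samples.

## IV. Networks That Amplify the Penalty Bias

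Fix $0<\rho\le1/240$ and $d\ge\rho^{-40}$, and set

$$\epsilon=\frac{25\log(1/\rho)}{\log d}.$$

Let $r$ be the smallest power of $4$ with $\rho\sqrt r\ge16$. Let $M$ be the largest power of $4$ with $4Mr\le\sqrt d$. Put $k=4Mr$ and $b=M/r$.

Since $16r\le\rho^{-4}$, we have $M\ge d^{0.4}\ge r^2$ and $M^\epsilon\ge\rho^{-10}\ge48r^2/\rho^2$. Consequently,

$$b\ge r,\qquad b^2\ge(3M^2)^{1-\epsilon},\qquad \rho^2b/16\ge(3Mr)^{1-\epsilon}. \tag{4}$$

### A. Cells and Clusters

A *cell* is a set of $k$ nodes identified with $\mathbb F_4^s\times[r]$, where $4^s=4M$. The additive characters of $\mathbb F_4^s$ take values $\pm1$ and form a group isomorphic to $\mathbb F_4^s$. Its one-dimensional subspaces split the nontrivial characters into triples with product $1$. Fix $M$ of these triples, $(\tau_{i1},\tau_{i2},\tau_{i3})$ for $i\in[M]$.

Let $h_1,\dots,h_r$ be the rows of the Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$ of order $r$. They are orthogonal sign vectors, and $\sum_q h_q=\sqrt r\,\mathbf 1$. In each cell, define

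$$x=\mathbf 1/\sqrt k,\qquad y_{itq}=(\tau_{it}\otimes h_q)/\sqrt k.$$

Using the remaining characters and the Walsh functions on $[r]$, extend these vectors to an orthonormal *cell basis* whose entries are all $\pm k^{-1/2}$.

Choose $M'\in\{M,r\}$. A *cluster* of level $0$ consists of $r$ left cells and $r$ right cells, all called top cells. A cluster of level $l+1$ is built as follows.

1. Take $3MM'$ clusters of level $l$, indexed by $(i,j,t)\in[M]\times[M']\times[3]$. Label the top cells on each side of each one by pairs $(w,q)$ with $q\in[r]$.
2. Add left cells $(i,w)$ and right cells $(j,w)$, where $w$ runs over the labels used on that side. These are the new top cells.
3. In subcluster $(i,j,t)$, *link* the vector $x$ of left top cell $(w,q)$ to $y_{jtq}$ in the new left cell $(i,w)$. Link the vector $x$ of right top cell $(w,q)$ to $y_{itq}$ in the new right cell $(j,w)$.

A cluster of level $l$ has $rb^l$ left top cells and $r(M'/r)^l$ right top cells. Each basis vector belongs to at most one link.

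### B. The Two Models

Take one cluster of level $L\ge2$, and let $H=\sum_{\text{links}}(xy^T+yx^T)$. The *balanced network* is this cluster with $M'=M$.

The *collecting network* has $M'=r$ and $L$ further layers of left cells. Layer $0$ consists of the left top cells. The cells of each layer are split into groups of $b$, and each group receives one parent in the next layer. For each child and parent, with constant vectors $x$ and $\bar x$, add $(x\bar x^T+\bar xx^T)/(2\sqrt b)$ to $H$.

In both networks, the cells joined by $H$ form a forest. The links and the added layers act on orthogonal subspaces, and the adjacency matrix of a $b$-ary tree has norm at most $2\sqrt b$. Hence $\|H\|_2\le1$. The number of nodes $m$ lies between $(3MM')^L$ and $C(3MM')^L$.

Let $A$ be the adjacency matrix that joins distinct nodes of the same cell, and joins the left nodes to the right nodes of each cluster of level $0$. For $0<\kappa\le\rho/k^2$, define

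$$\Theta_0=I-\rho H,\qquad \Theta^*=\Theta_0+\kappa A,$$

and add isolated nodes to reach dimension $p$. Then $\Theta^*$ has unit diagonal, degree at most $k^2\le d$, and $\|\Theta^*-I\|_2\le2\rho$. We call any matrix with these three properties *admissible*. Every edge has magnitude at least $\kappa$.

### C. Predicted Support and Signs

We now specify a symmetric set $T$ and a symmetric matrix $Z$ supported on it. The set $T$ contains the diagonal, where $Z=0$, and the edges, where $Z=\operatorname{sign}\Theta^*$.

For a subcluster $(i,j,t)$, let $P$ and $P'$ be its left and right top nodes. Let $Q_i$ and $Q'_j$ be the nodes of the new cells $(i,\cdot)$ and $(j,\cdot)$. Add the following three blocks of non-edges, and their transposes, to $T$:

$$Z_{uv}=\begin{cases}\tau_{jt}(u)&\text{on }Q_i\times P',\\ \tau_{it}(v)&\text{on }P\times Q'_j,\\ -\operatorname{sign}f(u,v)&\text{on }Q_i\times Q'_j,\end{cases}\qquad f(u,v)=\sum_{t=1}^3\tau_{jt}(u)\tau_{it}(v).$$

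In the collecting network, also add all pairs between layers $1,\dots,L$ and the right top nodes, with $Z=1$.

The three terms of $f$ have product $1$, so $f\in\{3,-1\}$ and

$$-\operatorname{sign}f=\tfrac12-\tfrac12f. \tag{5}$$

This identity drives the construction. The bias arriving from the previous level is proportional to $f$, which has mean zero. Its sign has a nonzero mean, and so it creates a new constant bias on a larger block.

## V. Theoretical Analysis

### A. Lower Bounds

Let $\Sigma_0=\Theta_0^{-1}$, and define

$$\mathcal H\Delta=\tfrac12(\Sigma_0\Delta+\Delta\Sigma_0)+\nu\operatorname{Diag}\Delta.$$

Let $\mathcal H_T\Delta=(\mathcal H\Delta)_T$ act on matrices supported on $T$. Both operators are self-adjoint, with eigenvalues in $[1/4,3]$. We first solve the linearized problem.

**Lemma 3.** *The matrix $B=-\mathcal H_T^{-1}Z$ has the following properties.*

1. *$Z_{uv}B_{uv}\ge1$ for every off-diagonal non-edge in $T$.*
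2. *$|(\mathcal HB)_{uv}|\le1/4$ outside $T$.*
3. *In the balanced network, the entries of $B$ between the left and right top nodes have mean $-1/2$. The operators $\mathcal H$ and $\mathcal H_T^{-1}$ have norm at most $C$ with respect to $|\cdot|_\infty$.*
4. *In the collecting network, the entries of $B$ between layer $L$ and the right top nodes are at least $a:=\frac14(\rho\sqrt b/4)^L$.*

The next two theorems hold for each of the three losses. The constants $p_0$ and $\lambda_0>0$ depend only on $\rho$ and $d$.

**Theorem 1.** *Let $p\ge p_0$ and $\lambda_n\le\lambda\le\lambda_0$. There is an admissible $\Theta^*$ such that, with probability at least $1-1/p$, the solution of (1) is unique and*

$$\|\hat\Theta-\Theta^*\|_2\ge c\min\{1,\ \lambda p^{(1-\epsilon)/2}\}.$$

*For score matching and CONCORD, one model and one event serve all $\lambda\in[\lambda_n,\lambda_0]$.*

In particular, the error stays above a constant for $C\log p\le n\le p^{1-\epsilon}$. Here $\rho$ can be arbitrarily small, and $\epsilon$ can then be made arbitrarily small by choosing a large constant degree. By Proposition 1, the columnwise estimator is consistent on the same models once $n/\log p\to\infty$.

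The false entries behind Theorem 1 are individually small. The next result shows that they can also become too large to remove by thresholding.

**Theorem 2.** *Let $p\ge p_0$ and $\lambda_n\le\lambda\le\lambda_0$, and put*

$$\theta_{\min}=c\,\lambda\min\{p,\lambda^{-2/3}\}^{(1-\epsilon)/2}.$$

*There is an admissible $\Theta^*$ whose edges all have magnitude at least $\theta_{\min}$, such that the following holds with probability at least $1-1/p$. The solution of (1) is unique, and its value on some non-edge exceeds both $\theta_{\min}$ and its magnitude on some edge. Hence no threshold recovers the graph.*

Take $\lambda=\lambda_n$. When $\lambda\le p^{-3/2}$, recovery fails with order $p^{1-\epsilon}\theta_{\min}^{-2}\log p$ samples. For larger $p$, it fails with order $\theta_{\min}^{-6/(2+\epsilon)}\log p$ samples. The columnwise estimator needs only order $\theta_{\min}^{-2}\log p$.

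Penalized likelihood does not fail in the first of these regimes. Its solution $\Theta$ has $\|\Theta\|_1\le C$ there, by the Frobenius bound of [15]. The identity $\Theta-\Theta^*=\Theta(\Sigma^*-\Theta^{-1})\Theta^*$ and the optimality condition $|\Theta^{-1}-S|_\infty\le\lambda$ then give entrywise error $O(\lambda)$.

### B. Upper Bounds

Let $\operatorname{dist}$ be the graph distance, set to $p$ between different components. Define the *discounted volume*

$$\omega=\max_v\sum_{j=1}^p e^{-\gamma\operatorname{dist}(v,j)},\qquad \gamma=\frac1{64\Lambda^4}.$$

**Theorem 3.** *Let $\Theta^*\in\mathcal C(p,d,\Lambda)$ and $\lambda_n\le\lambda\le c/\omega$. For each of the three losses, with probability at least $1-1/p$, problem (1) has a solution, and every solution satisfies*

$$|\hat\Theta-\Theta^*|_\infty\le\|\hat\Theta-\Theta^*\|_2\le C\lambda\sqrt\omega,\qquad \|\hat\Theta-\Theta^*\|_1\le C\lambda\omega.$$

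No incoherence condition is imposed, and $\gamma$ does not depend on the degree. We obtain two consequences.

**Corollary 1.** *Suppose that every ball of radius $l$ has at most $V(l)$ nodes, where $V$ is a fixed function with $\log V(l)=o(l)$. Then Proposition 1 also holds for $\hat\Theta$, with constants depending additionally on $V$.*

This covers banded models and lattices of any fixed dimension.

**Corollary 2.** *For each $\Lambda>1$, there are $a_1,a_2>0$ such that the following holds for all sufficiently large $d$ and $p\ge p_0(d,\Lambda)$. If $\lambda_n\le\lambda\le p^{-3/2}$, the worst-case median error of $\hat\Theta$ over $\mathcal C(p,d,\Lambda)$ lies between*

$$c\,\lambda\,p^{1/2-a_1/\log d}\quad\text{and}\quad C\,\lambda\,p^{1/2-a_2/\log d},$$

*in both the spectral and the entrywise norm.*

## VI. Conclusion and Future Work

We showed that imposing symmetry during estimation can raise the sample requirement of score matching, CONCORD and pseudo-likelihood from logarithmic to nearly linear in the dimension. On graphs of subexponential growth, the columnwise guarantee survives.

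Our lower bounds concern penalties $\lambda\ge\lambda_n$, and their constant degrees are too large for simulation. It remains to treat smaller penalties and small degrees, and to decide whether thresholding can fail when all edge weights are bounded below by a constant.

## Appendix

### A. Proof of Lemma 1

Write $\theta=\Theta^*_j+\delta$, so that $\theta_j=1+\delta_j$. The three gradients are

$$S\theta-e_j,\qquad S\theta-\frac{e_j}{\theta_j},\qquad \frac{S\theta}{\theta_j}-\Big(\frac{\theta^TS\theta}{2\theta_j^2}+\frac1{2\theta_j}\Big)e_j.$$

First put $S=\Sigma^*$. We have $\Sigma^*\theta=e_j+\Sigma^*\delta$ and $\theta^T\Sigma^*\theta=1+2\delta_j+\delta^T\Sigma^*\delta$. Expanding in $\delta_j$ shows that each gradient equals $\Sigma^*\delta+\nu\delta_je_j$ plus a remainder. The entries of the three remainders are at most $0$, $2\delta_j^2$ and $C\|\delta\|_2^2$, respectively.

The terms involving $U=S-\Sigma^*$ are $U\theta$ for the first two losses, and $U\theta/\theta_j-e_j\theta^TU\theta/(2\theta_j^2)$ for the third. At $\delta=0$, they give

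$$N=U\Theta^*\quad\text{or}\quad N=U\Theta^*-\tfrac12\operatorname{Diag}(\Theta^*U\Theta^*).$$

For the first two losses, their entries change by at most $\eta\|\delta\|_1$. For the third, they change by at most $C\eta\|\delta\|_1$, because $\|\Theta_j^*\|_1\le d+1$ and $\|\delta\|_1\le1/2$. ∎

### B. Proof of Lemma 3

The matrix $H$ does not join the two sides. Hence $\mathcal H$ acts separately on the left–right block and on the same-side blocks.

*The left–right block.* Here the diagonal term of $\mathcal H$ vanishes. For a subcluster $(i,j,t)$, let $\tau$ equal $\tau_{jt}$ on $Q_i$ and let $\tau'$ equal $\tau_{it}$ on $Q_j'$, both extended by zero. Put $g=\sqrt r$. Since $\sum_qh_q=g\mathbf 1$,

$$H\mathbf 1_P=g\tau,\qquad H\tau=\mathbf 1_P/g,$$

and likewise on the right.

By (5), the left–right block of $Z$ is a sum over all clusters of level below $L$ of the terms

$$Y=\mu\,\mathbf 1_P\mathbf 1_{P'}^T+\tau\mathbf 1_{P'}^T+\mathbf 1_P\tau'^T-\tfrac12\tau\tau'^T,$$

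plus one top term treated below. Here $\mu=1$ at level $0$, and $\mu=1/2$ otherwise.

On the spans of $\{\mathbf 1_P,\tau\}$ and $\{\mathbf 1_{P'},\tau'\}$, the eigenvalues of $H$ are $\pm1$. For a pair of eigenvalues $(\sigma,\sigma')$, the eigenvalue of $\mathcal H^{-1}$ is $1-\rho\sigma$ if $\sigma=\sigma'$, and $1-\rho^2$ otherwise. Therefore

$$\mathcal H^{-1}Y=\alpha Y-\tfrac\rho2(HY+YH)+\tfrac{\rho^2}2HYH,\qquad \alpha=1-\tfrac{\rho^2}{2}.$$

Substitution gives

$$-\mathcal H^{-1}Y=\beta_0\mathbf 1_P\mathbf 1_{P'}^T+\beta_1(\tau\mathbf 1_{P'}^T+\mathbf 1_P\tau'^T)-\beta_2\tau\tau'^T,$$

where

$$\beta_0=-\alpha\mu+\frac\rho g+\frac{\rho^2}{4g^2},\qquad \beta_1=\frac{\mu\rho g}2-1-\frac\rho{4g},\qquad \beta_2=\frac{\mu\rho^2g^2}2-\rho g-\frac\alpha2.$$

Since $\rho g\ge16$, we have $|\beta_0|\le2$, $\beta_1\ge2$ and $\beta_2\ge4$.

Now let $P,P'$ be the top nodes of the whole cluster. In the balanced network, the top term is $\frac12\mathbf 1_P\mathbf 1_{P'}^T$. It is fixed by $\mathcal H$, because $H\mathbf 1_P=H\mathbf 1_{P'}=0$.

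In the collecting network, let $\mathbf 1_l$ be the indicator of layer $l$. The top term is $z\mathbf 1_{P'}^T$, where $z=\frac12\mathbf 1_0+\sum_{l\ge1}\mathbf 1_l$. Since $H\mathbf 1_{P'}=0$, its image under $-\mathcal H^{-1}$ is $z'\mathbf 1_{P'}^T$, where

$$z'=-2(\Sigma_0+I)^{-1}z=\sum_{q\ge0}(\rho H/2)^qz-2z.$$

We have $H\mathbf 1_l=\frac{\sqrt b}2\mathbf 1_{l+1}+\frac1{2\sqrt b}\mathbf 1_{l-1}$, omitting layers that do not exist. Thus every term of the series is nonnegative and constant on each layer. Keep the terms $q=0$ and $q=l$, and use $\rho\sqrt b\ge16$. On layer $l\ge1$, the value of $z'$ is then at least

$$\tfrac12(\rho\sqrt b/4)^l-1\ge\tfrac14(\rho\sqrt b/4)^l\ge1.$$

On layer $0$, its magnitude is at most $(1+\rho)\|z\|_2/\|\mathbf 1_0\|_2\le2$.

All these images are supported on $T$. Their sum is therefore the left–right block of $B$, and $\mathcal HB$ vanishes outside $T$ on this block.

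On $Q_i\times P'$ and $P\times Q_j'$, for any subcluster, we have $B=\beta_1Z$. On $Q_i\times Q'_j$, the matrix $B$ equals $-\beta_2f$ plus a constant of magnitude at most $2$. This proves properties 1 and 4. Since $f$ has mean zero, it also proves the first part of property 3.

*The same-side blocks.* Here $T$ consists of all pairs of nodes in equal or adjacent cells of a forest. Restriction to $T$ increases the spectral norm by a factor of at most $3$. Indeed, the diagonal, child–parent and parent–child parts each consist of submatrices with disjoint rows and disjoint columns, after grouping the children of each parent.

With respect to the spectral norm, $(I+\nu\operatorname{Diag})^{-1}$ has norm at most $2$, and $\mathcal H-(I+\nu\operatorname{Diag})$ has norm at most $2\rho$. Since $12\rho\le1/2$, a Neumann series gives

$$\|\mathcal H_T^{-1}Y\|_2\le4\|Y\|_2\quad\text{for same-side }Y\text{ supported on }T. \tag{6}$$

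Let $\mathcal X$ be the set of constant vectors $x$ of the cells in layers $0,\dots,L$, taken to be empty in the balanced network. Let $\mathcal V$ be the span of

- $vv^T$ for all cell basis vectors $v$,
- $xy^T$ and $yx^T$ for all links, and
- $x\bar x^T$ for all $x,\bar x\in\mathcal X$.

This space is preserved by restriction to $T$ and by multiplication by $H$ on either side. It is also preserved by $\operatorname{Diag}$, since $\operatorname{Diag}(vv^T)$ is a multiple of the identity on the cell.

The same-side blocks of $Z$ have the forms $kxx^T-I$, $-kxy^T$ and $-kx\bar x^T$, or their transposes. Hence the same-side parts of $Z$, $B$ and $\mathcal HB$ all lie in $\mathcal V$. Outside $T$, only terms $x\bar x^T$ with distinct, nonadjacent $x,\bar x\in\mathcal X$ can remain in $\mathcal HB$.

The same-side part of $Z$ has spectral norm at most $5k\sqrt b$. By (6), that of $B$ has norm at most $20k\sqrt b$.

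For $x,x'\in\mathcal X$ at distance $l$ in the forest, we have $|x^T\Sigma_0x'|\le2(\rho/\sqrt b)^l$. To see this, apply block inversion successively along their path. The entry is a product of $l$ edge weights $\rho/(2\sqrt b)$ and $l+1$ diagonal entries of inverses of principal submatrices, each at most $2$. Entries between different trees vanish.

Let $x$ and $\bar x$ be distinct and nonadjacent. The closed neighborhood of $\bar x$ consists of $\bar x$, at most one vertex closer to $x$, and at most $b$ other vertices in the tree of $x$, which are at distance at least $3$ from $x$. Thus

$$|x^T\Sigma_0B\bar x|\le20k\sqrt b\cdot\frac{2\rho}{\sqrt b}\Big(1+\frac{\rho}{\sqrt b}+\rho^2\Big)\le60k\rho.$$

The same bound holds for $B\Sigma_0$. The entries of $x\bar x^T$ are $1/k$ on its block, and $60\rho\le1/4$. This proves property 2.

*Entrywise operator bounds.* In the balanced network, $H^3=H$. Hence $\Sigma_0=I+(\rho H+\rho^2H^2)/(1-\rho^2)$ has $\|\Sigma_0\|_1\le C$, which bounds $\mathcal H$.

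On the same-side blocks, $T$ has bounded degree, so (6) bounds $\mathcal H_T^{-1}$. On the left–right block, $T$ is a union of products of cells. In the product of the cell bases, $\mathcal H_T$ therefore splits into blocks of order at most $4$, with eigenvalues at least $1/4$. The change of basis involves only the $k^2$ entries of one pair of cells at a time. This completes property 3. ∎

### C. Proof of Theorem 1

We use the primal–dual witness method [19], with a fixed-point step as in [14]. Define

$$[R]=\max\{|R|_\infty,\ |\mathcal H_T^{-1}R_T|_\infty,\ |\mathcal H\mathcal H_T^{-1}R_T|_\infty\}.$$

Each entry appearing in $[\operatorname{sym}N]$ is a fixed linear functional of $S-\Sigma^*$, whose Frobenius norm is bounded by an absolute constant. By Lemma 2 and a union bound, with probability at least $1-1/p$,

$$\eta\le\lambda_n,\qquad[\operatorname{sym}N]\le\lambda_n/8. \tag{7}$$

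Let $\mathcal B$ be the set of symmetric $\Delta$ supported on $T$ with $|\Delta-\lambda B|_\infty\le\lambda/4$. Put

$$R(\Delta)=\operatorname{sym}\big((\Sigma^*-\Sigma_0)\Delta+E(\Delta)\big).$$

**Lemma 4.** *Assume (7), and let each column of $T$ have at most $1/(4\lambda_n)$ entries. Suppose that every $\Delta\in\mathcal B$ satisfies $[R(\Delta)]\le\lambda/8$, $|\Delta|_\infty\le1/2$, and $|\Delta_{uv}|<|\Theta^*_{uv}|$ on the edges. Then (1) has a unique solution, and it lies in $\Theta^*+\mathcal B$.*

*Proof.* Write $F(\Delta)=\operatorname{sym}N+R(\Delta)$, so that $[F]\le\lambda/4$. The continuous map $\Delta\mapsto\lambda B-\mathcal H_T^{-1}F(\Delta)_T$ sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point $\Delta$. At that point, (3) gives

$$\operatorname{sym}G(\Theta^*+\Delta)=\lambda\mathcal HB-\mathcal H\mathcal H_T^{-1}F_T+F=:-\lambda\bar Z.$$

On $T$, we have $\bar Z=Z$. Outside $T$, property 2 of Lemma 3 gives $|\bar Z_{uv}|\le3/4$. The off-diagonal signs of $\Theta^*+\Delta$ on $T$ equal $Z$, by property 1 on non-edges and by assumption on edges. Hence (2) holds.

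By convexity, the objective at any other $\Theta$ exceeds the minimum by at least

$$\lambda\Big(\sum_{u\ne v}|\Theta_{uv}|-\langle\bar Z,\Theta\rangle\Big).$$

Every solution is therefore supported on $T$. The principal submatrix of $S$ indexed by any column of $T$ is within $1/4$ in spectral norm of that of $\Sigma^*$, so it is positive definite. Each $\ell_j$ is then strictly convex on that support. For pseudo-likelihood, this follows from the second derivative in direction $\delta$,

$$\frac{\|S^{1/2}(\delta-\delta_j\theta/\theta_j)\|_2^2}{\theta_j}+\frac{\delta_j^2}{2\theta_j^2}.$$

Thus the solution is unique. ∎

Take the balanced network, and let $K=krb^L$ be the number of top nodes on each side. Each column of $T$ has at most $CK$ entries. By property 3, every $\Delta\in\mathcal B$ satisfies

$$|\Delta|_\infty\le C\lambda,\qquad\|\Delta\|_1\le CK\lambda,\qquad\max_j\|\Delta_j\|_2^2\le CK\lambda^2.$$

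For small $\kappa$, a Neumann series gives $\|\Sigma^*-\Sigma_0\|_1\le C\kappa$. For small $K\lambda$, Lemma 1 and property 3 then give

$$[R(\Delta)]\le C(\kappa+K\lambda)\lambda.$$

Fix $\kappa$ as a sufficiently small constant. The hypotheses of Lemma 4 hold when $K\lambda\le c$ and $\lambda\le\lambda_0$.

The $K\times K$ top block of $\hat\Theta-\Theta^*$ consequently has mean at most $-\lambda/2+\lambda/4$. Testing against its two constant unit vectors gives

$$\|\hat\Theta-\Theta^*\|_2\ge K\lambda/4.$$

Choose the largest $L$ for which $m\le p$ and $K\lambda\le c$. By (4), $K\ge c\min\{1/\lambda,p^{(1-\epsilon)/2}\}$, which proves the bound.

For score matching and CONCORD, the last part of Lemma 1 gives $[R(\Delta)]\le C(\kappa+K\lambda_n+\lambda)\lambda$. We may therefore choose $L$ using $\lambda_n$ in place of $\lambda$. Neither the model nor the event (7) then depends on $\lambda$. ∎

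### D. Proof of Theorem 2

Take the collecting network, and join two of the isolated nodes by an edge of weight $aλ/2$, with $a$ as in Lemma 3. Include this edge in $T$ with $Z=1$, and leave $\Theta_0$ unchanged. Then $B=-1$ on this edge. The operators $\mathcal H$ and $\mathcal H_T$ act separately on the network, this pair, and each remaining isolated node.

There are $(3Mr)^{L-l}$ clusters of level $l$, and each contributes at most $Cb^l$ left–right pairs to $T$. The added layers contribute at most $Cb^L$. Since $b<3Mr$, the network contains at most $Cm$ pairs of $T$.

On the network, we therefore have $\|B\|_F\le C\sqrt m$. In particular, $a\le C\sqrt m$. Every $\Delta\in\mathcal B$ has Frobenius norm at most $C\sqrt m\,\lambda$ there, and $\|\Delta\|_1\le Cm\lambda$.

Put $\kappa=c_1m^{-1/2}$ and suppose that $m^{3/2}\lambda\le c_2$. We choose first $c_1$ and then $c_2$ sufficiently small. Then $a\lambda\le\kappa$, so the model is admissible and $\|\Sigma^*-\Sigma_0\|_2\le C\kappa$.

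On the event (7), Lemma 1 gives $|E(\Delta)|_\infty\le Cm\lambda^2$. Applying the Frobenius bounds for $\mathcal H$ and $\mathcal H_T^{-1}$ on each part gives

$$[R(\Delta)]\le C\big(\kappa\sqrt m+m^{3/2}\lambda\big)\lambda\le\lambda/8.$$

On the network, $|\Delta_{uv}|\le C\sqrt m\,\lambda<\kappa$. On the added edge, $|\Delta_{uv}|\le5\lambda/4<a\lambda/2$, because $a\ge4$. Each column of $T$ has at most $m\le1/(4\lambda_n)$ entries. Hence Lemma 4 applies.

By property 4, some non-edge has estimate at least $(a-1/4)\lambda$. The added edge has an estimate between $0$ and $a\lambda/2$. Every true edge has magnitude at least $a\lambda/2$.

Finally, choose the largest $L$ with $m+2\le p$ and $m^{3/2}\lambda\le c_2$. By (4),

$$a\ge c\,m^{(1-\epsilon)/2}\ge c\min\{p,\lambda^{-2/3}\}^{(1-\epsilon)/2}.$$

This proves the theorem. ∎

### E. Proofs of Theorem 3 and Proposition 1

By Lemmas 1 and 2, we have $\eta\le\lambda$ and $|N|_\infty\le\lambda/4$ with probability at least $1-1/p$. We work on this event. Put

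$$\mathcal H^*\Delta=\operatorname{sym}(\Sigma^*\Delta)+\nu\operatorname{Diag}\Delta.$$

*A weighted curvature bound.* We use exponential weights in the manner of Combes and Thomas [20]. Fix a node $v$, and define

$$\varphi_{ij}=\operatorname{dist}(i,j)-\min\{\operatorname{dist}(v,i),\operatorname{dist}(v,j)\},\qquad W_{ij}=e^{\gamma\varphi_{ij}}.$$

Fix $j$, and let $D$ be diagonal with $D_{ii}=\sqrt{W_{ij}}$. The integer $\varphi_{ij}$ changes by at most $2$ when $i$ moves along an edge. Thus $\Theta^*=\sum_{q=-2}^2\Theta^{(q)}$, where $\Theta^{(q)}$ keeps the entries $(i,i')$ with $\varphi_{ij}-\varphi_{i'j}=q$.

Each $\Theta^{(q)}$ consists of submatrices with disjoint rows and disjoint columns, so its norm is at most $\Lambda$. Since $D\Theta^{(q)}D^{-1}=e^{\gamma q/2}\Theta^{(q)}$, we obtain

$$\|D\Theta^*D^{-1}-\Theta^*\|_2\le8\gamma\Lambda,\qquad \|D\Sigma^*D^{-1}-\Sigma^*\|_2\le16\gamma\Lambda^3=\frac1{4\Lambda}.$$

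For any vector $u$, the Cauchy–Schwarz inequality and $\Theta^*_{jj}=1$ give $u_j^2\le u^T\Sigma^*u$. As $\nu\ge-1/2$,

$$u^TD\Sigma^*D^{-1}u+\nu u_j^2\ge\frac{\|u\|_2^2}{4\Lambda}.$$

Take $u=D\Delta_j$ and sum over $j$. For symmetric $\Delta$, the entrywise product $W\circ\Delta$ is symmetric, so

$$\langle W\circ\Delta,\mathcal H^*\Delta\rangle\ge\frac1{4\Lambda}\sum_{i,j}W_{ij}\Delta_{ij}^2. \tag{8}$$

*The linearized problem.* For symmetric $F$ with $|F|_\infty\le\lambda/2$, let $\Delta(F)$ minimize

$$\tfrac12\langle\Delta,\mathcal H^*\Delta\rangle+\langle F,\Delta\rangle+\lambda\sum_{i\ne j}|\Theta^*_{ij}+\Delta_{ij}|$$

over symmetric $\Delta$. This problem is strongly convex, so $\Delta(F)$ is unique and continuous in $F$.

Let $J$ be the support of $\Theta^*$, including the diagonal. Pair the optimality condition with $W\circ\Delta$. Outside $J$, the penalty contributes $\lambda W_{ij}|\Delta_{ij}|$, and $F$ cancels at most half of this. By (8),

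$$\frac1{4\Lambda}\sum_{i,j}W_{ij}\Delta_{ij}^2+\frac\lambda2\sum_{i,j}W_{ij}|\Delta_{ij}|\le2\lambda\sum_JW_{ij}|\Delta_{ij}|.$$

We have $\sum_JW_{ij}\le2e^\gamma(d+1)\omega$. Applying Cauchy–Schwarz to the right-hand side yields

$$\sum_{i,j}W_{ij}\Delta_{ij}^2\le C\lambda^2\omega,\qquad\sum_{i,j}W_{ij}|\Delta_{ij}|\le C\lambda\omega. \tag{9}$$

Since $W_{iv}\ge1$ and $v$ is arbitrary, $\|\Delta\|_1\le C\lambda\omega$. For a unit vector $\xi$, Cauchy–Schwarz also gives

$$\|\Delta\xi\|_2^2\le\sum_v\xi_v^2\sum_{i,j}e^{\gamma(\operatorname{dist}(i,j)-\operatorname{dist}(v,j))}\Delta_{ij}^2\le C\lambda^2\omega.$$

The last step uses (9), as each exponential is at most the weight $W_{ij}$ associated with $v$.

*The original problem.* Define

$$\Psi(\Delta)=\max\Big\{\frac{\|\Delta\|_1}{\lambda\omega},\ \frac{\|\Delta\|_2}{\lambda\sqrt\omega}\Big\}.$$

We have shown that $\Psi(\Delta(F))\le C_1$ for a constant $C_1$. If $\Psi(\Delta)\le2C_1$ and $\lambda\omega\le c$, Lemma 1 gives

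$$|E(\Delta)|_\infty\le C\lambda^2\omega\le\lambda/4.$$

Thus $F\mapsto\operatorname{sym}(N+E(\Delta(F)))$ maps the set $|F|_\infty\le\lambda/2$ continuously into itself. By (2) and (3), a fixed point gives a solution of (1) with $\Psi\le C_1$.

Conversely, any solution with $\Psi\le2C_1$ has the form $\Theta^*+\Delta(F)$ for such an $F$, and hence has $\Psi\le C_1$. The solution set is convex and $\Psi$ is continuous, so every solution has $\Psi\le C_1$. This proves Theorem 3.

*The columnwise estimator.* Without the constraint, the weights need not be symmetric. Omit $\operatorname{sym}$ throughout, and take $W$ to be the indicator of one column. Then (8) and (9) hold with $\omega$ replaced by $1$. The fixed-point argument applies with $\max_j\|\Delta_j\|_2$ in place of $\|\Delta\|_2$. Hence every unconstrained solution has $\|\Delta\|_1\le C\lambda$.

Keeping the smaller of two mirrored entries cannot increase the error on a non-edge. Each of the at most $d+1$ other entries in a column has error at most $C\lambda$. This proves Proposition 1. ∎

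### F. Proofs of Corollaries 1 and 2

Under the assumption of Corollary 1,

$$\omega\le\sum_{l\ge0}V(l)e^{-\gamma l}+pe^{-\gamma p},$$

which is bounded independently of $p$. Theorem 3 gives the claim.

For Corollary 2, at most $d^l$ nodes of a component lie at distance $l$ from a given node. Splitting the sum that defines $\omega$ at $l=\log p/\log d$ gives $\omega\le Cp^{1-\gamma/\log d}$. Also, $\lambda\omega\le p^{-1/2}$. Theorem 3 therefore gives the upper bound with $a_2=\gamma/2$.

Choose $\rho\le1/240$ with $1-2\rho\ge1/\Lambda$, so that admissible matrices belong to $\mathcal C(p,d,\Lambda)$. Since $\lambda^{-2/3}\ge p$, Theorem 2 gives the entrywise lower bound with $a_1=\frac{25}2\log(1/\rho)$. The spectral norm is at least the entrywise norm. ∎
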